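\documentclass[letterpaper,10pt,conference]{ieeeconf}

\usepackage{amsmath}
\usepackage{amssymb}

\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\def\EE{\mathsf{E}}
\def\PP{\mathsf{P}}
\newcommand{\X}{{\bf X}}
\newcommand{\eps}{\varepsilon}
\newcommand{\thr}{{\rm thr}}
\newcommand{\rk}{{\rm rk}\,}

\title{\LARGE \bf
The Number of Thresholds of Near-Optimal Policies\\ in Monotone Restart POMDPs
}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle
\thispagestyle{empty}
\pagestyle{empty}

\begin{abstract}
Avrachenkov, Piunovskiy and Zhang showed that a Restart POMDP has an optimal policy with a single threshold in the elapsed time when the state cost $F$ and the kernel $P$ satisfy $PF\ge F$. No nonconstant cost on a finite irreducible chain satisfies this condition. For the discounted criterion with $0\le F\le1$, we determine how much structure remains if $F$ and $P$ are only assumed to be monotone. Optimal policies may then need infinitely many thresholds, already with three states. However, if the state space is totally ordered and the expected cost converges geometrically, then for fixed $\eps$ there is a deterministic stationary policy that is $\eps$-optimal at every information state and has $O(\min\{N,\log H\})$ thresholds. Here $N\le\infty$ is the number of hidden states and $H\ge2$ is the ratio of the mixing horizon to the discount horizon. We prove a matching lower bound for each fixed $\eps\le1/20$ and all discount factors in $[1/2,1)$. For $N=\infty$ and large $H$, the dependence on $\eps$ is $\eps^{-2}$ up to a factor $\log(1/\eps)$. A partial order does not suffice: a four-element lattice can force order $H$ thresholds. The upper bounds rest on an inequality valid for every monotone chain on a totally ordered space: along any $p$ successive steps in $[T,2T]$, the variation of $t\mapsto(P^tF)(x)$ is at most $25\sqrt p$.
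\end{abstract}

\section{Introduction}

When a machine or a sensor is seen only at the moments at which it is reset, its operator must decide from the last reading and the clock whether the next reset is due. The simplest rule waits until the elapsed time reaches a threshold and calls for a reset from then on. Avrachenkov, Piunovskiy and Zhang \cite{APZ26} recently justified this rule for the Restart POMDP, a model with a Borel state space, a Markov kernel $P$ for the unobserved motion, and a state cost $F$. Their hypothesis is the cost deterioration condition $PF\ge F$. If $F$ and $P$ are also monotone for a partial order, they prove that the threshold is monotone in the last observed state.

The deterioration condition is restrictive. On a finite irreducible chain, integrating it against the stationary law gives $PF=F$, so that $F$ is constant. This excludes standard models of systems that can recover by themselves, such as finite-buffer queues and fading channels, although these are often stochastically monotone. We ask how much of the threshold structure follows from monotonicity alone. We measure structure by the number of thresholds, that is, the number of times a stationary policy changes its action as the elapsed time grows. We work with the discounted criterion and with $0\le F\le1$.

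For exactly optimal policies, the result of \cite{APZ26} can hardly be extended. A threshold policy is optimal for all action costs if and only if $P^2F\ge PF$, and a monotone chain with three states may require infinitely many thresholds. Our main results concern policies that are $\eps$-optimal per unit of discounted time. Suppose that the state space is totally ordered with $N\le\infty$ points, that $F$ and $P$ are monotone, and that $|P^tF-L|\le\rho^t$ for a constant $L$. For a discount factor $\gamma\ge1/2$, let $H=(1-\gamma)/(1-\rho)\ge2$. We show that, for $\eps\le1/20$, the worst-case number of thresholds lies between
\[
\min\{N,\log_{25}H\}-5
\ \mbox{ and }\
\frac{c}{\eps^{2}}\min\Big\{N,\log\frac H\eps\Big\}.
\]
For $N=\infty$, small $\eps$ and $H\ge\eps^{-16}$, a second construction matches the upper bound up to a factor $\log(1/\eps)$, a gap that we do not close. Finally, on the lattice $\{0,1\}^2$ the number of thresholds can be linear in $H$. All these examples satisfy every assumption of \cite{APZ26} other than cost deterioration.

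Like the threshold theorem of \cite{APZ26}, these statements concern all information states. A deterministic policy that is followed without interruption from a restart never passes its first restart time. The later thresholds matter when control begins at a positive elapsed time, or when a requested restart has not been granted, as happens to an arm of a restless bandit.

We turn to earlier work. Control-limit results for finite replacement models go back to \cite{D63,W79}, and \cite{R71} gave an early example, with three actions, of an optimal policy that is not monotone. Threshold policies for finite restart bandits are studied in \cite{AM22}, and \cite{KMK26} gives sufficient conditions for a threshold in the belief of a partially observed arm. Monotonicity in the belief does not say how often the predicted belief can enter and leave the restart region, which is the question here. Controller memory, a different measure of complexity, is the subject of \cite{KES26}. The closest precedent that we know for our oscillation inequality is due to Zaitsev \cite{Z81}. He proved that, for a random walk whose step has median zero, the laws at times $t$ and $t+1$ are at Kolmogorov distance $O(t^{-1/2})$, and that this order is sharp. This gives Theorem~\ref{thm:osc}(a) for such walks and consecutive times. Our inequality needs neither spatial homogeneity nor a condition on the median, and it allows arbitrary times. Variational inequalities for powers of operators, such as \cite{LX12}, bound $L^p$ norms under an analyticity hypothesis, whereas ours holds at every initial state. Three tools are borrowed: the reduction to a stopping problem with a scalar parameter is standard in replacement theory \cite{AB86}, our averaging over time windows is in the spirit of the block argument of \cite{P04}, and the representation by random monotone maps is familiar from \cite{PW96}.

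\section{Model and assumptions}

The hidden state takes values in a Borel space $\X$. Under the action $n$ (no intervention), it moves according to $P$ and nothing is observed. Under the action $r$ (restart), the next state is drawn from a distribution $\nu$ and is observed. Taking action $a$ in state $x$ costs $F(x)+G(a)$, where $F:\X\to[0,1]$ is measurable and $G(n),G(r)\in[0,\infty)$. We put $\Delta G:=G(r)-G(n)$ and fix a discount factor $\gamma\in(0,1)$.

By \cite[Section III]{APZ26}, this problem is equivalent to an MDP on ${\bf S}:=\X\times\mathbb N_0$. In the information state $(x,k)$, the last observation was $x$ and it was made $k$ steps ago. The action $a$ costs $(P^kF)(x)+G(a)$. The action $n$ leads to $(x,k+1)$, and $r$ leads to $(Z,0)$ with $Z\sim\nu$. The value function $V$ is the unique bounded measurable solution of
\begin{align}
V(x,k)=(P^kF)(x)+\min\Big\{&G(n)+\gamma V(x,k+1),\nonumber\\
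&G(r)+\gamma\!\int\! V(z,0)\nu(dz)\Big\}.\label{eq:bellman}
\end{align}
By a \emph{policy} we mean a deterministic stationary one, that is, a measurable map $\varphi:{\bf S}\to\{n,r\}$. Its discounted cost is $V^\varphi$, and its loss is $D^\varphi:=V^\varphi-V\ge0$.

\begin{definition}
The number of thresholds of $\varphi$ at $x$ is
\[
\thr(\varphi,x):=\#\{k\in\mathbb N_0:\varphi(x,k)\ne\varphi(x,k+1)\}.
\]
The policy is $\eps$-optimal if $(1-\gamma)D^\varphi\le\eps$ on ${\bf S}$.
\end{definition}

A \emph{threshold policy} in the sense of \cite{APZ26} restarts exactly when $k\ge k^\star(x)$, for some $k^\star(x)\le\infty$. It satisfies $\thr(\varphi,x)\le1$. In place of the condition $PF\ge F$ we use the following.

\begin{assumption}[Monotonicity for a total order]
\label{ass:mono}
The space $\X$ is totally ordered, $F$ is nondecreasing, and $P$ is stochastically monotone: $Pg$ is nondecreasing for each bounded measurable nondecreasing $g$.
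\end{assumption}

The next two conditions are Assumptions 2 and 3 of \cite{APZ26}.

\begin{assumption}[Geometric convergence of the cost]
\label{ass:geo}
For some $L\in\mathbb R$, $C<\infty$ and $\rho\in(0,1)$, we have $|(P^tF)(x)-L|\le C\rho^t$ for all $x$ and $t$.
\end{assumption}

\begin{assumption}[Transient gain]
\label{ass:gain}
For some $m\in\mathbb N_0$, we have $\sum_{t=0}^m(L-\nu P^tF)>\Delta G>0$.
\end{assumption}

\begin{remark}
Our upper bounds do not use Assumption~\ref{ass:gain}. We verify it in the examples to show that imposing it would not help.
\end{remark}

Throughout, $c$ and $c'$ denote positive absolute constants, which may change from line to line.

\section{Reduction to a deterministic stopping problem}

For $\lambda\in\mathbb R$, put $b_t(x):=\lambda-(P^tF)(x)$ and define
\[
\Gamma(x,k,m):=\sum_{t=1}^m\gamma^tb_{k+t}(x),\qquad 0\le m\le\infty,
\]
and $W(x,k):=\sup_m\Gamma(x,k,m)\ge0$. Then
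\begin{equation}
\label{eq:W}
W(x,k)=\gamma\max\{0,\ b_{k+1}(x)+W(x,k+1)\}.
\end{equation}
Iterating \eqref{eq:W} shows that the supremum is attained at the first $m$ with $W(x,k+m)=0$, or at $m=\infty$ if there is no such $m$. These facts hold for any bounded sequence in place of $b_t(x)$. As a function of $\lambda$, the quantity $W(x,k)$ is nondecreasing, Lipschitz uniformly in $(x,k)$, and zero for $\lambda\le0$.

\begin{lemma}[Loss of a policy]
\label{lem:loss}
There is exactly one $\lambda$ with
\begin{equation}
\label{eq:lambda}
\Delta G=\gamma\int\big(b_0(z)+W(z,0)\big)\nu(dz).
\end{equation}
For this $\lambda$, the second term of the minimum in \eqref{eq:bellman} minus the first equals $\gamma(b_{k+1}(x)+W(x,k+1))$. Moreover, if $\varphi$ is a policy and $m:=\inf\{j\ge0:\varphi(x,k+j)=r\}$, then
\begin{align}
D^\varphi(x,k)={}&W(x,k)-\Gamma(x,k,m)\nonumber\\
&+\gamma^{m+1}\int D^\varphi(z,0)\nu(dz),\label{eq:loss}
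\end{align}
where $\gamma^\infty:=0$.
\end{lemma}

\begin{proof}
The right-hand side of \eqref{eq:lambda} is continuous in $\lambda$ and increases strictly from $-\infty$ to $\infty$. This gives the first claim. Put $A:=(G(n)+\gamma\lambda)/(1-\gamma)$ and $U(x,k):=(P^kF)(x)+A-W(x,k)$. Then
\[
G(n)+\gamma U(x,k+1)=A-\gamma\big(b_{k+1}(x)+W(x,k+1)\big),
\]
and $G(r)+\gamma\int U(z,0)\nu(dz)=A$ by \eqref{eq:lambda}. In view of \eqref{eq:W}, $U$ solves \eqref{eq:bellman}. Hence $U=V$, and the second claim follows.

Summing the costs up to the first restart gives
\begin{align*}
V^\varphi(x,k)={}&\sum_{t=0}^m\gamma^t(P^{k+t}F)(x)+\sum_{t=0}^{m-1}\gamma^tG(n)\\
&+\gamma^mA+\gamma^{m+1}\int D^\varphi(z,0)\nu(dz).
\end{align*}
Since $G(n)=(1-\gamma)A-\gamma\lambda$, the first three terms add up to $(P^kF)(x)+A-\Gamma(x,k,m)$. Subtracting $U(x,k)$ proves \eqref{eq:loss}.
\end{proof}

In examples, we may therefore choose $\lambda$ first and then choose $G$ so that \eqref{eq:lambda} holds. This shows that the deterioration condition is necessary up to a shift by one step.

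\begin{lemma}[Necessity of deterioration]
\label{lem:nec}
Fix $P$, $F$, $\nu$ and $\gamma$. An optimal threshold policy exists for every choice of $G$ if and only if $P^2F\ge PF$.
\end{lemma}

\begin{proof}
If $P^2F\ge PF$, then $b_t(x)$ is nonincreasing in $t\ge1$. Hence $W(x,k)=0$ exactly when $b_{k+1}(x)\le0$. Restarting on this set is optimal, and it is a threshold policy.

Conversely, let $(P^2F)(x)<(PF)(x)$ for some $x$. The function $\lambda\mapsto W(x,1)$ is positive for $\lambda>(P^2F)(x)$, so it has a largest zero $\lambda_1\le(P^2F)(x)$. For $\lambda$ slightly above $\lambda_1$, we have $W(x,1)>0$ and $b_1(x)+W(x,1)<0$. With $G$ satisfying \eqref{eq:lambda}, the only optimal action is $r$ at $(x,0)$ and $n$ at $(x,1)$.
\end{proof}

Monotonicity places no limit on the number of thresholds of an exactly optimal policy.

\begin{example}
\label{ex:three}
On $\X=\{-1,0,1\}$, let the state move by $\pm1$ with equal probabilities, and stay put if the move would leave $\X$. Take $F={\bf 1}_{\{1\}}$, $\nu=\delta_0$ and $\lambda=1/3$. Then $b_t(0)=\frac13(-\frac12)^t$. For even $k$ we have $\sup_{m\ge1}\Gamma(0,k,m)<0$, and for odd $k$ we have $\Gamma(0,k,1)>0$. Thus \eqref{eq:lambda} gives $\Delta G=\gamma/3$, and the unique optimal action at $(0,k)$ alternates forever. Assumptions \ref{ass:mono}--\ref{ass:gain} hold, with $L=1/3$ and $m=0$.
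\end{example}

\section{Upper bounds on the number of thresholds}

In this section we show that the expected cost of a monotone chain cannot make many oscillations of a given size. We then convert this into a policy with few thresholds.

\subsection{Oscillation of the expected state cost}

Let Assumption~\ref{ass:mono} hold. Fix $x\in\X$ and put $u(t):=(P^tF)(x)$. Let $(X_j)$ be a Markov chain with kernel $P$ and $X_0=x$, relative to a filtration $(\mathcal F_j)$. For each $t$, consider the martingale
\[
M^t_j:=(P^{t-j}F)(X_j)=\EE[F(X_t)\mid\mathcal F_j],\quad 0\le j\le t.
\]
All times in this section are integers. The key observation is that, on every sample path, $t\mapsto M^t_w$ is almost monotone over short lags. The direction depends on the path.

\begin{lemma}[One direction on each path]
\label{lem:path}
Let $w\ge0$ and $\ell\ge1$. For $t\ge w+2\ell$, put
\[
e_w(t):=\max_{w\le j\le w+2\ell}|M^t_j-M^t_w|.
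\]
On each sample path there is a sign $\xi\in\{-1,1\}$ such that
\[
\xi\,(M^{t'}_w-M^t_w)\le e_w(t)+e_w(t')
\]
whenever $w+2\ell\le t<t'\le t+\ell$.
\end{lemma}

\begin{proof}
As the order is total, we can choose $j\in[w,w+2\ell]$ such that $X_j$ is the greatest of $X_w,\dots,X_{w+2\ell}$. This choice does not depend on $t$ or $t'$. Put $d:=t'-t$, and recall that all the functions $P^iF$ are nondecreasing. If $j\le w+\ell$, then $j+d$ lies in the window, and
\[
M^{t'}_{j+d}=(P^{t-j}F)(X_{j+d})\le(P^{t-j}F)(X_j)=M^t_j.
\]
The claim follows with $\xi=1$. If $j>w+\ell$, then $j-d$ lies in the window, and
\[
M^t_{j-d}=(P^{t'-j}F)(X_{j-d})\le(P^{t'-j}F)(X_j)=M^{t'}_j.
\]
The claim follows with $\xi=-1$.
\end{proof}

The errors $e_w(t)$ are small for most windows, because a bounded martingale has a bounded total variance.

\begin{lemma}[Averaging over windows]
\label{lem:avg}
Let $0\le j_0<j_1\le T$ with $j_1-j_0\ge T/2$. Suppose that an $\mathcal F_{j_0}$-measurable random variable $Y$ satisfies $\|M^t_{j_1}-Y\|_2\le\sigma$ for all $t\in[T,2T]$. Then, for $T\le t_0<\dots<t_p\le2T$,
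\begin{equation}
\label{eq:avg}
\sum_{i=1}^p|u(t_i)-u(t_{i-1})|\le50\,\sigma\sqrt p.
\end{equation}
\end{lemma}

\begin{proof}
Since $|u(t)-\EE Y|\le\sigma$, the sum is at most $2\sigma p$. This settles the case $p\le625$.

Let $p>625$ and put $\ell:=\lceil T/p\rceil$. As $p\le T$, we have $\ell\le2T/p$. Insert the points of $t_0+\ell\mathbb N$ that lie below $t_p$. This does not decrease the sum, and it yields times $s_0<\dots<s_{p'}$ with $p'\le2p$ and all gaps at most $\ell$. The interval $[j_0,j_1]$ contains
\[
B:=\lfloor(j_1-j_0)/(2\ell)\rfloor\ge\lfloor p/8\rfloor\ge p/9
\]
windows $[w,w+2\ell]$ with disjoint interiors.

Fix one of these windows. Apply the identity $|a|=2(\xi a)_+-\xi a$ to each $a=M^{s_i}_w-M^{s_{i-1}}_w$, with $\xi$ from Lemma~\ref{lem:path}. The terms $\xi a$ telescope, so on every path
\begin{align*}
\sum_{i=1}^{p'}|M^{s_i}_w-M^{s_{i-1}}_w|\le{}&|M^{s_{p'}}_w-M^{s_0}_w|\\
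&+2\sum_{i=1}^{p'}\big(e_w(s_i)+e_w(s_{i-1})\big).
\end{align*}
The sign no longer appears, so its measurability plays no role. We have $\EE M^t_w=u(t)$. Also $M^t_w-Y=\EE[M^t_{j_1}-Y\mid\mathcal F_w]$ has $L^2$ norm at most $\sigma$. Taking expectations gives
\begin{align}
&\sum_{i=1}^{p'}|u(s_i)-u(s_{i-1})|\nonumber\\
&\qquad\le2\sigma+2\sum_{i=1}^{p'}\EE\big[e_w(s_i)+e_w(s_{i-1})\big].\label{eq:onewindow}
\end{align}

For each $t\in[T,2T]$, Doob's $L^2$ inequality and the orthogonality of martingale increments yield
\[
\sum_w\EE\,e_w(t)^2\le4\|M^t_{j_1}-M^t_{j_0}\|_2^2\le4\sigma^2,
\]
where the sum is over the $B$ windows. The last step holds because $M^t_{j_0}$ is the best $\mathcal F_{j_0}$-measurable approximation of $M^t_{j_1}$ in $L^2$. By the Cauchy--Schwarz inequality, the average of $\EE\,e_w(t)$ over the windows is at most $2\sigma/\sqrt B$. Averaging \eqref{eq:onewindow} therefore bounds the sum in \eqref{eq:avg} by
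\[
2\sigma+8p'\sigma/\sqrt B\le2\sigma+48\sigma\sqrt p\le50\sigma\sqrt p.
\]
\end{proof}

Call $t_0<\dots<t_p$ an \emph{$\eps$-jump sequence} with $p$ steps if $|u(t_i)-u(t_{i-1})|\ge\eps$ for all $i$.

\begin{theorem}
\label{thm:osc}
Let Assumption~\ref{ass:mono} hold, and let $\eps\in(0,1]$.

(a) For $1\le T\le t_0<\dots<t_p\le2T$,
\[
\sum_{i=1}^p|u(t_i)-u(t_{i-1})|\le25\sqrt p.
\]
In particular, an $\eps$-jump sequence in $[T,2T]$ has at most $625/\eps^2$ steps.

(b) If $\X$ has $N<\infty$ points, then an $\eps$-jump sequence in $\mathbb N_0$ has at most $cN/\eps^2$ steps.
\end{theorem}

\begin{proof}
For (a), apply Lemma~\ref{lem:avg} with $j_0=0$, $j_1=T$ and $Y=\sigma=1/2$.

For (b), let $U_1,U_2,\dots$ be independent and uniform on $(0,1)$, and let $\psi_i(z)$ be the $U_i$-quantile of $P(\cdot\mid z)$. By stochastic monotonicity, each $\psi_i$ is a nondecreasing map of $\X$. Put $\Psi_{s,t}:=\psi_t\circ\dots\circ\psi_{s+1}$ and $X_t:=\Psi_{0,t}(x)$, and let $\mathcal F_t$ be generated by $U_1,\dots,U_t$. Write $\rk\psi$ for the size of the image of a map $\psi$. The function $R(t):=\EE\,\rk\Psi_{0,t}$ is nonincreasing, with values in $[1,N]$. Hence the numbers $\eta_j:=R(2^{j-2})-R(2^{j+1})\ge0$ satisfy
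\begin{equation}
\label{eq:eta}
\sum_{j\ge2}\eta_j\le3N.
\end{equation}

Fix $T=2^j\ge4$ and $t\in[T,2T]$. Write $\Psi_{0,t}=\beta\circ\chi\circ\alpha$, where $\alpha$ is composed of the first $T/4$ maps and $\beta$ of the last $T/4$ maps. Both $\rk\alpha-\rk\Psi_{0,t}$ and $\rk\beta-\rk\Psi_{0,t}$ are nonnegative integers with mean $R(T/4)-R(t)\le\eta_j$. Thus the three ranks coincide outside an event of probability at most $2\eta_j$. When they coincide, $\beta\circ\chi$ maps the image of $\alpha$ bijectively onto the image of $\beta$. There is only one increasing bijection $\iota_{\alpha,\beta}$ between these two sets, so $X_t=\iota_{\alpha,\beta}(\alpha(x))$.

Define $\zeta(\alpha,\beta):=F(\iota_{\alpha,\beta}(\alpha(x)))$ if $\rk\alpha=\rk\beta$, and $\zeta(\alpha,\beta):=0$ otherwise. We have shown that $F(X_t)\ne\zeta(\alpha,\beta)$ with probability at most $2\eta_j$. The map $\beta$ is independent of $\mathcal F_{3T/4}$, and its law does not depend on $t$. Therefore $Y:=\EE[\zeta(\alpha,\beta)\mid\mathcal F_{3T/4}]$ is a function of $\alpha$ that does not depend on $t$. By Jensen's inequality,
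\[
\|M^t_{3T/4}-Y\|_2^2\le2\eta_j,\qquad|u(t)-\EE Y|\le2\eta_j.
\]
The first bound and Lemma~\ref{lem:avg}, with $j_0=T/4$ and $j_1=3T/4$, show that an $\eps$-jump sequence in $[2^j,2^{j+1}]$ has at most $5000\eta_j/\eps^2$ steps. The second shows that any two values of $u$ on this interval differ by at most $4\eta_j$.

Now consider an $\eps$-jump sequence in $\mathbb N_0$. At most four of its steps begin before time $4$. By \eqref{eq:eta}, at most $15000N/\eps^2$ steps stay within one of the blocks $[2^j,2^{j+1})$, $j\ge2$. A step from block $j$ to block $j'>j$ requires $\eps\le4(\eta_j+\dots+\eta_{j'})$. Each $\eta_i$ occurs in at most two such inequalities, so there are at most $24N/\eps$ steps of this kind.
\end{proof}

\begin{remark}
The order $\sqrt p$ in (a) cannot be improved. For the simple symmetric random walk with $x=0$ and $F={\bf 1}_{(0,\infty)}$, we have $u(t)=(1-\PP(X_t=0))/2$. The probability $\PP(X_t=0)$ vanishes for odd $t$ and is at least $1/\sqrt{2t}$ for even $t\ge2$. Taking all times in $[T,2T]$ gives $p=T$ and a sum of at least $\sqrt p/4$.
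\end{remark}

\subsection{A near-optimal policy with few thresholds}

\begin{theorem}
\label{thm:upper}
Let Assumption~\ref{ass:mono} hold, and let $\eps\in(0,1]$. There is an $\eps$-optimal policy $\varphi$ such that, for every $x\in\X$, we have $D^\varphi(x,0)=0$ and the following bounds.

(a) If $\X$ has $N<\infty$ points, then $\thr(\varphi,x)\le cN/\eps^2$.

(b) If Assumption~\ref{ass:geo} holds and $K:=\min\{t\in\mathbb N_0:C\rho^t\le\eps/2\}$, then
\[
\thr(\varphi,x)\le\frac c{\eps^2}\log\Big(2+\frac{(1-\gamma)K}\eps\Big).
\]
\end{theorem}

\begin{proof}
Take $\lambda$ from Lemma~\ref{lem:loss}. Put $\tilde b_t:=b_t{\bf 1}\{|b_t|>\eps/2\}$, and define $\tilde\Gamma$ and $\tilde W$ with $\tilde b$ in place of $b$. Let
\[
k^\star(x):=\inf\{k:W(x,k)=0\},\qquad k_0:=\Big\lfloor\frac\eps{2(1-\gamma)}\Big\rfloor,
\]
and $k_1(x):=\max\{k^\star(x),k_0\}$. Define the measurable map
\[
\varphi(x,k):=\begin{cases}
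r&\mbox{if $k^\star(x)\le k\le k_1(x)$;}\\
r&\mbox{if $k>k_1(x)$ and $\tilde W(x,k)=0$;}\\
n&\mbox{otherwise.}
\end{cases}
\]

We first bound the loss. For $k\le k^\star(x)$, the waiting time $m$ in \eqref{eq:loss} attains $W(x,k)$. In particular, $D^\varphi(x,0)\le\gamma\int D^\varphi(z,0)\nu(dz)$ for all $x$. As $D^\varphi$ is bounded and nonnegative, $D^\varphi(\cdot,0)=0$. Hence the integral in \eqref{eq:loss} vanishes, and $D^\varphi(x,k)=0$ for $k\le k^\star(x)$.

Next let $k^\star(x)<k\le k_0$, so that $D^\varphi(x,k)=W(x,k)$. This is zero if $\lambda\le0$. Otherwise $b_t\ge-1$, and with $d:=k-k^\star(x)$ we get
\[
0=W(x,k^\star(x))\ge-d+\gamma^dW(x,k).
\]
Since $\gamma^d\ge1-k_0(1-\gamma)\ge1/2$, it follows that $W(x,k)\le2k_0\le\eps/(1-\gamma)$.

Finally, for $k>k_1(x)$, the waiting time attains $\tilde W(x,k)$. As $|\Gamma-\tilde\Gamma|\le\eps/(2(1-\gamma))$, we again obtain $D^\varphi(x,k)\le\eps/(1-\gamma)$. Thus $\varphi$ is $\eps$-optimal.

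We now count the indices $k$ with $\varphi(x,k)\ne\varphi(x,k+1)$. At most two of them satisfy $k\le k_1(x)$. For the others, use \eqref{eq:W} for $\tilde W$. A change from $n$ to $r$ means that $\tilde W(x,k)>0=\tilde W(x,k+1)$, which forces $b_{k+1}(x)>\eps/2$. A change from $r$ to $n$ means that $\tilde W(x,k)=0<\tilde W(x,k+1)$, which forces $b_{k+1}(x)<-\eps/2$. The two kinds alternate. Hence the times $k+1$ form an $\eps$-jump sequence in $[k_0+1,\infty)$, all of whose jumps are strictly larger than $\eps$. Part (a) now follows from Theorem~\ref{thm:osc}(b).

Under Assumption~\ref{ass:geo}, at most one of these times is $K$ or larger. By Theorem~\ref{thm:osc}(a), each interval $[T,2T]$ with $T=2^j(k_0+1)$ contains at most $1+625/\eps^2$ of them. Since $K/(k_0+1)\le2(1-\gamma)K/\eps$, the times below $K$ are covered by at most $c\log(2+(1-\gamma)K/\eps)$ such intervals. This proves (b).
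\end{proof}

\section{Lower bounds on the number of thresholds}

For $H\ge1$, we say that a model has \emph{horizon ratio} $H$ if Assumption~\ref{ass:geo} holds with
\[
C=1,\qquad\rho=1-(1-\gamma)/H.
\]
We first show that every oscillation of a monotone continuous-time process can be turned into a threshold that no near-optimal policy can avoid. We then apply this to two processes, and finish with partial orders.

\subsection{From oscillations to thresholds}

\begin{lemma}[Forced thresholds]
\label{lem:force}
Let $\gamma\in[1/2,1)$ and $\eps\in(0,1/20]$. Let $(\Pi_\tau)_{\tau\ge0}$ be a semigroup of stochastically monotone kernels on a Borel set ${\bf E}\subseteq\mathbb R$ containing $0$. Put $F:={\bf 1}_{(0,\infty)}$ and $v(\tau):=(\Pi_\tau F)(0)$. Suppose that $(0,\Theta]$ contains $s+1$ disjoint intervals $(\tau_i,\tau_i+1]$, listed in increasing order, on which alternately $v\le\frac12-5\eps$ and $v\ge\frac12+5\eps$.

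Then, for each $H\ge2\Theta/\eps^2$, there is a model on $\X={\bf E}\cup\{+\infty\}$ that has horizon ratio $H$, satisfies Assumptions \ref{ass:mono}--\ref{ass:gain}, and in which $\thr(\varphi,0)\ge s$ for every $\eps$-optimal policy $\varphi$. If ${\bf E}$ is finite, all entries of $P$ can be taken positive.
\end{lemma}

\begin{proof}
Put $h:=\lceil1/(\eps(1-\gamma))\rceil$, so that $h\le2/(\eps(1-\gamma))$ and $\gamma^h\le e^{-1/\eps}\le\eps$. Extend $\Pi:=\Pi_{1/h}$ to $\X$ by making $+\infty$ absorbing, and set $F(+\infty):=1$. Let $\mu$ be a distribution on $\X$ with $\mu(\{+\infty\})=1/2$, of full support if ${\bf E}$ is finite. With $\rho:=1-(1-\gamma)/H$, define
\[
P(\cdot\mid x):=\rho\,\Pi(\cdot\mid x)+(1-\rho)\mu.
\]
Take $\nu=\delta_0$, $\lambda=1/2$ and $G(n)=0$, and define $G(r)$ by \eqref{eq:lambda}. Writing $b_t$ for $b_t(0)$, we have
\begin{equation}
\label{eq:DG}
\Delta G=\gamma\sup_m\sum_{t=0}^m\gamma^tb_t\ge\gamma/2>0.
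\end{equation}

Assumption~\ref{ass:mono} is clear. By induction,
\begin{equation}
\label{eq:refresh}
P^tF=\rho^t\Pi^tF+(1-\rho)\sum_{j<t}\rho^j\mu\Pi^jF.
\end{equation}
Hence $|P^tF-L|\le\rho^t$ for $L:=(1-\rho)\sum_{j\ge0}\rho^j\mu\Pi^jF$, and $L\ge1/2$. By summation by parts, each finite sum in \eqref{eq:DG} is a convex combination of the partial sums $b_0+\dots+b_j$. The supremum of these partial sums is thus at least $\Delta G/\gamma>\Delta G$. Since $L-\nu P^tF\ge b_t$, Assumption~\ref{ass:gain} holds.

For $t\le h\Theta$, equation \eqref{eq:refresh} gives
\[
|(P^tF)(0)-v(t/h)|\le(1-\rho)t\le2\Theta/(\eps H)\le\eps.
\]
Put $k_i:=\lfloor h\tau_i\rfloor$. On the disjoint blocks $\{k_i+1,\dots,k_i+h\}$ we then have, alternately, $b_t\ge4\eps$ and $b_t\le-4\eps$.

Let $\varphi$ be $\eps$-optimal. For a block of the first kind, $\varphi(0,k_i)=n$. Otherwise \eqref{eq:loss} would give
\[
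(1-\gamma)D^\varphi(0,k_i)\ge(1-\gamma)\Gamma(0,k_i,h)\ge4\eps\gamma(1-\eps)>\eps.
\]
For a block of the second kind, $\varphi(0,k)=r$ for some $k\in[k_i,k_i+h)$. Otherwise the waiting time $m$ from $(0,k_i)$ would be at least $h$. As $W\ge0$ and $b_t\le1/2$, we would get
\begin{align*}
(1-\gamma)D^\varphi(0,k_i)&\ge-(1-\gamma)\Gamma(0,k_i,m)\\
&\ge\gamma\big(4\eps(1-\eps)-\eps/2\big)>\eps.
\end{align*}
So $\varphi(0,\cdot)$ alternates along $s+1$ increasing times.
\end{proof}

\subsection{Dependence on the horizon and the number of states}

\begin{theorem}
\label{thm:log}
Let $\gamma\in[1/2,1)$, $N\ge3$ and $H\ge25^4$. There is a finite model with at most $N$ states, a strictly positive transition matrix and horizon ratio $H$, satisfying Assumptions \ref{ass:mono}--\ref{ass:gain}, in which every $\frac1{20}$-optimal policy $\varphi$ has
\[
\thr(\varphi,0)\ge\min\{N,\log_{25}H\}-5.
\]
\end{theorem}

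\begin{proof}
Put $J:=\min\{N-2,\lfloor\log_{25}H\rfloor-3\}\ge1$ and ${\bf E}:=\{(-1)^jj:0\le j\le J\}$. Take independent Poisson clocks with rates $25^{-j}$, $1\le j\le J$. When clock $j$ rings, every state $z$ with $|z|\le j$ moves to $(-1)^jj$, and the other states stay put. This map is nondecreasing, so the resulting semigroup is stochastically monotone.

Started from $0$, the process is at $(-1)^jj$ exactly when $j$ is the largest index of a clock that has rung. For $\tau\in(3\cdot25^j,3\cdot25^j+1]$, this fails with probability at most
\[
e^{-3}+\tau\sum_{i>j}25^{-i}\le e^{-3}+\frac4{24}<\frac14.
\]
On this interval, therefore, $v\le1/4$ if $j$ is odd and $v\ge3/4$ if $j$ is even. Apply Lemma~\ref{lem:force} with $\eps=1/20$, $s=J-1$ and $\Theta=4\cdot25^J$. This is allowed because $2\Theta/\eps^2=3200\cdot25^J\le25^{J+3}\le H$. The model has $J+2\le N$ states, and $J-1\ge\min\{N,\log_{25}H\}-5$.
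\end{proof}

\subsection{Dependence on the accuracy}

The probability that a Poisson process exceeds its mean is a sawtooth function of time, with about $q$ teeth of height $q^{-1/2}$ between times $q$ and $2q$. We superpose such processes on well separated scales.

\begin{theorem}
\label{thm:eps}
There is an absolute constant $\eps_0\in(0,1/20]$ with the following property. For $\gamma\in[1/2,1)$, $\eps\in(0,\eps_0]$ and $H\ge\eps^{-16}$, there is a model on $\mathbb R\cup\{+\infty\}$ with horizon ratio $H$, satisfying Assumptions \ref{ass:mono}--\ref{ass:gain}, in which every $\eps$-optimal policy $\varphi$ has
\[
\thr(\varphi,0)\ge\frac{c'\log H}{\eps^2\log(1/\eps)}.
\]
\end{theorem}

\begin{proof}
Put $q:=\lfloor(250\eps)^{-2}\rfloor$, which is large if $\eps_0$ is small, and $J:=\lfloor\log H/(16\log(1/\eps))\rfloor\ge1$. With independent unit-rate Poisson processes $\mathcal N_i$, define
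\[
Z_\tau:=\sum_{i=1}^Jq^{4i}\big(\mathcal N_i(q^{-6i}\tau)-q^{-6i}\tau\big).
\]
Let $\Pi_\tau(\cdot\mid z)$ be the law of $z+Z_\tau$. Since $Z$ has stationary independent increments, this is a stochastically monotone semigroup on $\mathbb R$, and $v(\tau)=\PP(Z_\tau>0)$.

Fix $j\le J$, an integer $m\in[q,2q)$ and $\theta\in[0.1,0.9]$. Put $y:=m+\theta\le2q$ and $\tau:=q^{6j}y$. Then
\[
q^{-4j}Z_\tau=\mathcal N_j(y)-y+E_-+E_+,
\]
where $E_-$ and $E_+$ collect the terms with $i<j$ and $i>j$. A centered Poisson variable with parameter $a$ has variance $a$ and mean absolute value at most $2a$. Hence
\[
\EE E_-^2\le y\sum_{d\ge1}q^{-2d}\le\frac4q,\qquad
\EE|E_+|\le2y\sum_{d\ge1}q^{-2d}\le\frac8q.
\]
By the inequalities of Chebyshev and Markov, both $|E_-|$ and $|E_+|$ are at most $1/40$ outside an event of probability at most $7000/q$. Outside that event, $Z_\tau>0$ if and only if $\mathcal N_j(y)\ge m+1$. Thus
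\begin{equation}
\label{eq:gamma}
|v(\tau)-\Phi_m(y)|\le7000/q,
\end{equation}
where $\Phi_m$ is the distribution function of the gamma law with density $e^{-y}y^m/m!$.

By \cite{C94}, the median of this law lies in $(m+2/3,\,m+\ln2]$. On $[m,m+1]$ its density is smallest at $m+1$. There it is at least $1/(e\sqrt{m+1})\ge1/(4\sqrt q)$, by the bound $i!\le e\,i^{i+1/2}e^{-i}$. Consequently,
\begin{align*}
\Phi_m(y)&\le\tfrac12-\tfrac1{40\sqrt q}\quad\mbox{for }\theta\in[0.1,0.2],\\
\Phi_m(y)&\ge\tfrac12+\tfrac1{40\sqrt q}\quad\mbox{for }\theta\in[0.8,0.9].
\end{align*}
If $\eps_0$ is small enough, then $\frac1{40\sqrt q}-\frac{7000}q\ge\frac1{50\sqrt q}\ge5\eps$. By \eqref{eq:gamma}, $v\le\frac12-5\eps$ on the first range of $\theta$ and $v\ge\frac12+5\eps$ on the second.

As $j$ and $m$ vary, we obtain $2qJ$ disjoint intervals of values of $\tau$ on which these two bounds alternate. Each has length at least $q^6/10\ge1$, and all lie in $(0,\Theta]$ with $\Theta:=2q^{6J+1}$. Since $4q\le\eps^{-2}$, we have
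\[
2\Theta/\eps^2\le\eps^{-12J-4}\le\eps^{-16J}\le H.
\]
Lemma~\ref{lem:force} gives $\thr(\varphi,0)\ge2qJ-1$, which is of the stated order.
\end{proof}

We can now compare the bounds. For $H\ge2$ and $3\le N\le\infty$, consider the models with discount factor $\gamma$, horizon ratio $H$ and at most $N$ states that satisfy Assumption~\ref{ass:mono}; the case $N=\infty$ allows any Borel space. Let $s_\eps(\gamma,H,N)$ be the least $s$ such that each of these models has an $\eps$-optimal policy with $\sup_x\thr(\varphi,x)\le s$.

\begin{corollary}
\label{cor:main}
For $\gamma\in[1/2,1)$ and $\eps\in(0,1/20]$,
\begin{align*}
\min\{N,\log_{25}H\}-5&\le s_\eps(\gamma,H,N)\\
&\le c\,\eps^{-2}\min\{N,\log(H/\eps)\}.
\end{align*}
If moreover $\eps\le\eps_0$ and $H\ge\eps^{-16}$, then
\[
\frac{c'\log H}{\eps^2\log(1/\eps)}\le s_\eps(\gamma,H,\infty)\le\frac{c\log H}{\eps^2}.
\]
\end{corollary}

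\begin{proof}
In Theorem~\ref{thm:upper}(b) we have $K\le1+\ln(2/\eps)/(1-\rho)$, and so $(1-\gamma)K\le3H/\eps$. The upper bounds thus follow from Theorem~\ref{thm:upper}. The lower bounds are Theorems \ref{thm:log} and \ref{thm:eps}; the first one is trivial when $H<25^4$.
\end{proof}

\begin{remark}
For fixed $\eps$, Corollary~\ref{cor:main} gives the exact order of growth in $N$ and $H$, uniformly in $\gamma\ge1/2$. We do not know whether the factor $\log(1/\eps)$ in its second statement can be removed, and we do not claim that the dependence on $\eps$ is sharp for finite $N$.
\end{remark}

\subsection{Partially ordered state spaces}

The monotonicity theorem of \cite{APZ26} allows any partial order. Neither bound of Theorem~\ref{thm:upper} extends to that generality, even if only one pair of states is incomparable.

\begin{theorem}
\label{thm:poset}
Let $\gamma=1/2$, and let $H$ be a positive integer. On $\X=\{0,1\}^2$ with the coordinatewise order, there is a model with nondecreasing $F$, stochastically monotone $P$ and horizon ratio $H$, satisfying Assumption~\ref{ass:gain}, in which every $\frac1{200}$-optimal policy $\varphi$ has $\thr(\varphi,x_0)\ge H/2$ for $x_0=(0,1)$.
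\end{theorem}

\begin{proof}
Put $\rho:=1-1/(2H)$. With probability $\rho$ the two coordinates are exchanged, and otherwise the next state is uniform on $\X$. This kernel is stochastically monotone. Let $F$ be the first coordinate. Then $|P^tF-1/2|\le\rho^t$, so the model has horizon ratio $H$, with $L=1/2$.

Take $\nu=\delta_{x_0}$ and $\lambda=1/2$. Then $b_t(x_0)=(-\rho)^t/2$, and with $a:=\rho/2\in[1/4,1/2)$,
\[
\Gamma(x_0,k,m)=\frac{(-\rho)^k}2\sum_{t=1}^m(-a)^t.
\]
In particular, $W(x_0,0)=0$. Thus \eqref{eq:lambda} gives $\Delta G=1/4$, and Assumption~\ref{ass:gain} holds with $m=0$.

Let $k\le H$ be odd, so that $\rho^k\ge1/2$. The maximum of $\Gamma(x_0,k,\cdot)$ is attained at $m=1$, and every other $m$ falls short of it by at least $\rho^k(a^2-a^3)/2\ge3/256$. By \eqref{eq:loss}, any other waiting time gives $(1-\gamma)D^\varphi(x_0,k)\ge3/512>1/200$. Hence a $\frac1{200}$-optimal policy has $\varphi(x_0,k)=n$ and $\varphi(x_0,k+1)=r$ for each odd $k\le H$.
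\end{proof}

\end{document}
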